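\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ETA}{\mathrm{ETA}}
\newcommand{\head}[1]{\vspace{0.1cm}\noindent\textbf{#1}:}
\newcommand{\done}{\hfill$\blacksquare$\vspace{0.1cm}}

\begin{document}

\title{How Much Storage Is a Demand Forecast Worth\\ under Dynamic Pricing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under i.i.d. dynamic prices, a consumer who knows its future demand can operate a storage of capacity $B$ optimally with a threshold rule. We ask how much storage a consumer without that forecast needs in order to pay no more. Suppose the load always consumes $B$ within $N$ slots, is otherwise arbitrary, and is visible only $L$ slots ahead. We prove that the capacity which suffices for every price distribution is exactly $B\lceil\log_2(1+N/(L+1))\rceil$. A simple threshold policy attains it, and with any smaller capacity no finite competitive ratio can be guaranteed. We then fix the price distribution and remove the forecast altogether. The required capacity is asymptotic to $B\ln N/\ln\ln N$ for prices with a power-law floor, and to half of that for every Gaussian mixture. For the same distributions, a perfect price forecast is worth only a constant factor in capacity.
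\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ynamic} pricing rewards a consumer who can move its purchases to cheap hours, and storage lets it do so without changing its consumption. Wu \textit{et al.} \cite{wu} solve the resulting control problem for i.i.d. prices. They cut the load into one-shot demands and serve each of them with their expected threshold algorithm (ETA).

However, ETA needs to know when each unit of energy will be consumed. This is assumed in \cite{wu}, where the attention goes to uncertain prices. A consumer who lacks the forecast has an obvious alternative: it can install more storage.

Hence, we ask for the exchange rate between the two. \emph{How much capacity does a consumer with a short demand forecast need, so that on every load its long-run expected bill is at most that of ETA with a perfect forecast?} It is not clear that any finite capacity is enough, because we allow no loss at all and the load has no statistics to learn. The answer turns out to be finite and explicit. Each doubling of the forecast horizon is worth about one more copy of the original storage.

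\subsection{Literature Review}
Threshold purchasing under random prices and known demand goes back to Golabi \cite{golabi}. Chau \textit{et al.} introduce the one-shot load decomposition in \cite{chau}. Berling and Mart\'inez-de-Alb\'eniz use a related unit decomposition for Poisson demand in \cite{berling}. For unknown demand, Urgaonkar \textit{et al.} obtain an additive gap that shrinks with the capacity in \cite{urg}, and Yang \textit{et al.} find the optimal competitive ratio for adversarial prices in \cite{yang}. Anunrojwong \textit{et al.} study the regret of trading with storage under i.i.d. prices, without a load, in \cite{stars}.

Another line of research compares information with resources. \"Ozer and Wei illustrate that advance demand information can substitute for production capacity and inventory in \cite{ozer}. Li \textit{et al.} compute the extra resources needed to follow a signal causally in \cite{li}. Shen \textit{et al.} show how demand uncertainty changes storage investment in \cite{shen}. These works do not determine the capacity that recovers the bill of an informed consumer on every load, and we are not aware of an earlier result that does.

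Our comparison is a form of resource augmentation \cite{st}, and its closest relatives are in optimal stopping. A single stopping problem with an unknown horizon has no constant competitive ratio \cite{hks,giam}. Brustle \textit{et al.} ask how many extra draws replace knowledge of the \emph{values} in \cite{brustle}. Livanos and Mehta give the asymptotics of the cost-minimizing stopping rule in \cite{lm}, and our Lemma 2 is a coarse version of such estimates. We instead replace knowledge of the \emph{deadlines}, in a stream of stopping problems that share one storage. We also borrow Yao's averaging argument \cite{yao}, and the idea of tying a reservation price to the inventory level from one-way trading \cite{ey,yang}.

\subsection{Our Contributions}
Our main results are the following.
\begin{itemize}
\item \textit{Threshold Policy with a Limited Forecast}: We design a policy that pays no more than ETA, up to an additive constant, for every price distribution and every admissible load (Theorem 1).
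\item \textit{Exact Capacity}: We prove that the capacity of this policy is the least possible, for every choice of the parameters. Below it, even a bounded competitive ratio cannot be guaranteed (Theorem 2).
\item \textit{Sharp Asymptotics for Common Price Models}: For a fixed distribution and no forecast, we find the required capacity together with its leading constant. This covers the Gaussian Mixture Model (GMM) adopted in \cite{wu} (Theorem 3).
\end{itemize}

Section II sets up the model and reduces general loads to pulse loads. Section III presents the policy and the three theorems. Section IV evaluates the formulas on small examples, and Section V concludes. The Appendix proves Theorem 3.

\section{One-shot Load Decomposition}
The prices $p(1),p(2),\dots$ are i.i.d. with a known distribution $F$ that has a finite mean. The load is a deterministic sequence $d(t)\ge0$. In slot $t$ the consumer buys $g(t)\ge0$, and a storage of capacity $C$ must satisfy
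\begin{equation}
s(t)=s(t-1)+g(t)-d(t)\in[0,C].
\end{equation}
As in \cite{wu}, there are no losses and no power limits. We write $\cost(T)=\E\sum_{t\le T}p(t)g(t)$.

\subsection{Revisit the Expected Threshold Algorithm}
We index the thresholds by the time that remains:
\begin{equation}
\theta_{-1}=\infty,\qquad \theta_r=\E\min\{p,\theta_{r-1}\},\quad r\ge0.
\label{theta}
\end{equation}
Suppose one unit must be bought now or within the next $r$ slots. The optimal rule buys now if $p\le\theta_{r-1}$, and its expected cost is $\theta_r$. The sequence $\theta_r$ is non-increasing.

Let $D(t)=d(1)+\dots+d(t)$, and let $\tau(y)$ be the first slot $t\ge1$ with $D(t)\ge y$. A storage of capacity $B$ that starts empty keeps its cumulative purchases between $D(t)$ and $D(t)+B$. Hence, the layer of energy at height $y$ is bought between slots $\tau(y-B)$ and $\tau(y)$. ETA applies the optimal rule to each layer, at the expected cost
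\begin{equation}
\ETA(T)=\int_0^{D(T)}\theta_{\tau(y)-\tau(y-B)}\,dy .
\label{eta}
\end{equation}
Up to the bounded value of the final charge, this is optimal among controllers that know the whole load and see prices online \cite{wu}. The offline optimum also knows the prices. Its cost is obtained by replacing $\theta_r$ with $\underline\theta_r$, the expected minimum of $r+1$ prices.

\subsection{Load Serving with a Limited Forecast}
For integers $1\le M\le N$, let $\mathcal D(M,N)$ contain the loads that consume at least $B$ in any $N$ consecutive slots and at most $B$ in any $M$ consecutive slots. Thus $N$ and $M$ bound the time that the load takes to drain the benchmark storage. The choice $M=1$ imposes no real upper limit, because ETA buys any excess of $d(t)$ over $B$ on the spot, and so can we.

A controller has \emph{horizon} $L\ge0$ if $g(t)$ depends only on the prices up to slot $t$ and the demands up to slot $t+L$. It knows $F$, $B$, $M$ and $N$, may randomize, and may start with any charge. It \emph{matches} ETA if, for every $d\in\mathcal D(M,N)$,
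\begin{equation}
\limsup_{T\to\infty}\ \frac{\cost(T)-\ETA(T)}{T}\le0 .
\end{equation}
The benchmark always has capacity $B$. In all proofs we choose the energy unit so that $B=1$.

A \emph{pulse load} consumes $B$ in slots $t_0<t_1<\cdots$ and nothing otherwise, where $t_0\le N$ and all \emph{gaps} $n_i=t_i-t_{i-1}$ lie in $[M,N]$. Pulse loads belong to $\mathcal D(M,N)$. By (\ref{eta}), ETA pays $B\theta_{n_i}$ for pulse $i\ge1$.

\head{Lemma 1} Suppose a controller satisfies $\cost(T)\le\ETA(T)+c$ for all pulse loads and all $T$. Then a controller with the same capacity and horizon satisfies this inequality on all of $\mathcal D(M,N)$. The same holds for the offline benchmark.

\head{Proof} Take $d\in\mathcal D(M,N)$. For $z\in(0,1]$, let $d^z$ have pulses at $\tau(z),\tau(z+1),\dots$. For $y>0$ we have $D(\tau(y)+N)\ge y+1$ and $D(\tau(y)-1+M)<y+1$. So the gaps lie in $[M,N]$, and $d^z$ is a pulse load. Moreover, $d=\int_0^1d^z\,dz$, and $d^z$ up to any slot is determined by $d$ up to that slot.

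Run the given controller on every $d^z$ and buy the average of its purchases. The charge is an average of charges in $[0,C]$, so it is feasible. The cost of this controller is the average of the costs, and by (\ref{eta}) the same is true of both benchmarks.\done

\section{Optimal Control Framework}
Let $H=\max\{M,L+1\}$. We define the \emph{checkpoints}
\begin{equation}
R_0=0,\qquad R_1=H,\qquad R_{j+1}=2R_j+L+1\ \ (j\ge1),
\label{R}
\end{equation}
and let $K$ be the least $j$ with $R_j\ge N$. Since $R_j+L+1$ doubles at each step from $j=1$ on,
\begin{equation}
K=1+\Big\lceil\log_2\frac{N+L+1}{H+L+1}\Big\rceil .
\label{K}
\end{equation}
For $M=1$ this is $K=\lceil\log_2(1+N/(L+1))\rceil$.

\subsection{Threshold Control Policy with a Limited Forecast}
By Lemma 1, it is enough to serve pulse loads. We start with $K$ units in storage, and every pulse opens an order to replace the unit it consumes. The order begins with the optimistic deadline of $N$ slots. When it has only $j$ further pulses to go before it is needed, we allow it at most $R_j$ more slots.

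Shortening a deadline costs money. However, it happens only when a gap is short, and a short gap is also expensive for ETA. The checkpoints are spaced so that the extra cost of ETA pays for all the shortened deadlines together. We call this policy the \textit{checkpoint threshold algorithm} (CTA).

\begin{algorithm}
\caption{CTA (Pulse Load, $B=1$, Initial Charge $K$)}
\begin{algorithmic}[1]
\FOR{each slot $t$}
\STATE If $t=t_i$, open order $i$ for one unit, with deadline $e_i=t+N$.
\STATE If $t=t_i-\min\{n_i,L\}$ for some $i\ge1$, hold \emph{review} $i$: for each $0\le j<K$ with $i-K+j\ge0$, set
$$e_{i-K+j}\leftarrow\min\{e_{i-K+j},\ t_i+R_j\}.$$
\STATE Buy and close each open order $i$ with $p(t)\le\theta_{e_i-t-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\head{Theorem 1} CTA has horizon $L$ and needs capacity $KB$. For every $F$, every $d\in\mathcal D(M,N)$ and every $T$,
\begin{equation}
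\cost(T)\le\ETA(T)+(K+2)B\max\{|\theta_0|,|\theta_N|\}.
\end{equation}

\head{Proof} Review $i$ is held between slots $t_{i-1}$ and $t_i$, when $t_i$ is already visible. It never sets a deadline in the past. Review $i+K$ ensures that order $i$ closes by slot $t_{i+K}$. So at most $K$ orders are open at the end of any slot. The charge equals $K$ minus the number of open orders, and hence stays in $[0,K]$.

In slot $t$, give an open order with deadline $e$ the value $\theta_{e-t}$. By (\ref{theta}), line 4 preserves the expected sum of the money spent and the values of the open orders. Opening an order adds $\theta_N$ to this sum. We claim that review $i$ adds at most
\begin{equation}
\theta_{n_i}-\theta_N .
\label{claim}
\end{equation}

Write $n=n_i$ and $\ell=\min\{n,L\}$. Just before the review, order $i-K+j$ has deadline at most $t_{i-1}+R_{j+1}$. For $j<K-1$ this is due to review $i-1$, and for $j=K-1$ it follows from $N\le R_K$. Its remaining time $r_j$ therefore satisfies
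\begin{equation}
r_j\le\min\{N,\ R_{j+1}-n+\ell\}.
\end{equation}
The review affects the order only if it is open and $r_j>R_j+\ell$. Its value then rises by $\theta_{R_j+\ell}-\theta_{r_j}$.

In that case $n<R_{j+1}-R_j$. If $j\ge1$, then (\ref{R}) gives $n\le R_j+L$. If $j=0$, then $M\le n<H$, which forces $H=L+1$ and again $n\le R_j+L$. Hence $R_j+\ell\ge n$, and
\begin{equation}
[R_j+\ell,\ r_j]\subseteq[n,N]\cap[R_j+\ell,\ R_{j+1}+\ell].
\end{equation}
So the intervals of the affected orders lie in $[n,N]$ and do not overlap. Since $\theta_r$ is non-increasing, the increments add up to at most $\theta_n-\theta_N$. This proves (\ref{claim}).

Let $t_I$ be the last pulse up to slot $T$ (if there is none, both costs are zero). By then $I+1$ orders have been opened, and only reviews $1,\dots,I+1$ can have been held. The expected sum is therefore at most $\theta_{n_1}+\dots+\theta_{n_{I+1}}$. On the other hand, $\ETA(T)=\theta_{t_0-1}+\theta_{n_1}+\dots+\theta_{n_I}$. At most $K$ orders remain open, and each $\theta_r$ involved lies between $\theta_N$ and $\theta_0$. This gives the bound for pulse loads, and Lemma 1 extends it.\done

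\subsection{Optimality of CTA}
The proof above charges every shortened deadline in full, although the order may have closed already. Nevertheless, no capacity can be saved.

\head{Theorem 2} Let $C<KB$ and $\rho\ge1$. There is a distribution $F$ on finitely many non-negative prices with the following property. For every controller with capacity $C$ and horizon $L$, some $d\in\mathcal D(M,N)$ satisfies
\begin{equation}
\limsup_{T\to\infty}\ \frac{\cost(T)-\rho\,\ETA(T)}{T}>0 .
\end{equation}

\head{Proof} We construct the prices first, then the load, and then compare the costs.

\textit{Prices.} For a large $A\ge2$, let $b_r=A^{2^{N+1-r}}$ for $0\le r\le N+1$, so that $b_r=b_{r+1}^2$. For $0\le r\le N$, the price equals $b_rb_{r+1}$ with probability $1/b_{r+1}$. Otherwise it is zero. Then
\begin{equation}
\theta_r\le(N+1)^{r+1}b_r,\qquad 0\le r\le N.
\label{thb}
\end{equation}
Indeed, $\theta_r=\sum_{j=0}^N\min\{b_j,\theta_{r-1}/b_{j+1}\}$. The terms with $j\ge r$ are at most $b_r$. By induction, those with $j<r$ are at most $(N+1)^rb_{r-1}/b_r=(N+1)^rb_r$.

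\textit{Load.} Let $W=R_{K-1}\le N-1$ and $u_i=W-R_{K-1-i}$ for $0\le i<K$. Put $n_0=N$ and $n_i=u_i-u_{i-1}$ for $1\le i<K$. By (\ref{R}), the $n_i$ decrease, lie in $[M,N]$, and satisfy
\begin{equation}
n_i\ge W-u_i+L+1,\qquad 1\le i<K.
\label{gap}
\end{equation}
The load is a sequence of blocks, and we count time from the start of the current block. A block of type $J\in\{0,\dots,K-1\}$ has pulses at $u_0=0,u_1,\dots,u_J$. The next block starts at $u_J+N$. ETA pays $\sum_{i\le J}\theta_{n_i}$ for the gaps of this block.

For $0\le t\le W$, let $i(t)$ be the largest $i$ with $u_i\le t+L$. By (\ref{gap}) and $n_0\ge W+1$,
\begin{equation}
n_{i(t)}\ge W-t+1.
\label{vis}
\end{equation}
Fix the earlier blocks, and let $g(0),\dots,g(W)$ be the purchases when the current block has type $K-1$. If $J\ge i(t)$, then slot $t$ belongs to the block and the purchase in it is also $g(t)$. This is trivial for $K=1$. For $K\ge2$ we have $L<N$, and the definition of $i(t)$ gives $t+L<u_{i(t)}+N$. So the next block is not yet visible, and all types $J\ge i(t)$ look the same. A block of type $J$ therefore costs at least
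\begin{equation}
Y_J=\sum\nolimits_{t:\,i(t)\le J}\E[p(t)g(t)].
\end{equation}

\textit{Comparison.} Average over $J$ with $\Pr(J\ge i)=b_N/b_{n_i}$. By (\ref{thb}), the average cost of ETA for the block is at most $K(N+1)^{N+1}b_N$. By (\ref{vis}), the average of $Y_J$ is at least
\begin{equation}
\sum\nolimits_{t=0}^W\frac{b_N}{b_{W-t+1}}\,\E[p(t)g(t)].
\label{avg}
\end{equation}
Let $\mathcal E_t$ be the event that $p(k)=b_{W-k}b_{W-k+1}$ for all $0\le k\le t$. With $r=W-t$, its probability is $1/(b_{r+1}\cdots b_{W+1})=b_{W+1}/b_r$. Since $g(t)$ does not depend on later prices,
\begin{equation}
\E[p(t)g(t)]\ge b_{W+1}\,b_{W-t+1}\,\E[g(t)\mid\mathcal E_W].
\end{equation}
A block of type $K-1$ consumes $K$ units in slots $0,\dots,W$, so $\sum_tg(t)\ge K-C$. Hence (\ref{avg}) is at least $(K-C)b_Nb_{W+1}\ge(K-C)b_N^2$.

Choose $A$ so that $(K-C)b_N\ge\rho K(N+1)^{N+1}+1$. Whatever the earlier blocks are, some type $J$ then satisfies $Y_J\ge\rho\sum_{i\le J}\theta_{n_i}+1$. Choose such a type for each block in turn. Blocks last at most $2N$ slots, so the limit superior is at least $1/(2N)$.\done

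Together, the two theorems answer our question.

\head{Proposition 1} The least capacity with which a controller of horizon $L$ can match ETA on $\mathcal D(M,N)$ for every price distribution is $KB$, with $K$ given by (\ref{K}).

\subsection{Capacity for a Given Price Distribution}
The prices in Theorem 2 are extreme, so one may hope that an ordinary distribution needs only a constant factor. We show that the saving is only of order $\ln\ln N$.

Take $L=0$ and $M=1$. Let $C_F(N)$ be the infimum of the capacities with which some controller matches ETA under $F$. We assume that $F$ is continuous, and describe its lower tail by $Q(x)=F^{-1}(e^{-x})$. We consider two cases.
\begin{itemize}
\item[(P)] \textit{Power-law floor}: $Q(x)-p_0=\Theta(e^{-\gamma x})$ as $x\to\infty$, for some $p_0$ and $\gamma>0$. We put $a(x)=e^{-\gamma x}$.
\item[(G)] \textit{Gaussian-like tail}: for large $x$, the function $a(x)=-Q'(x)$ is continuous and positive. For every fixed $c$, the ratio $a(x+y)/a(x)$ tends to $1$ as $x\to\infty$, uniformly in $|y|\le c\ln x$.
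\end{itemize}
Uniform and exponential prices satisfy (P). Every GMM satisfies (G). Indeed, let $f$ be its density and $\sigma_*$ the largest standard deviation of a component. Then $F(z)/f(z)\sim\sigma_*^2/|z|$ as $z\to-\infty$, and $Q(x)\sim-\sigma_*\sqrt{2x}$. So $a(x)\sim\sigma_*/\sqrt{2x}$.

\head{Theorem 3} Let $\beta=1$ in case (P) and $\beta=2$ in case (G). As $N\to\infty$,
\begin{equation}
C_F(N)=(1+o(1))\,\frac{B\ln N}{\beta\ln\ln N}.
\end{equation}
With a capacity of this size, the controller can even match the offline optimum of capacity $B$.

The proof is in the Appendix. The controller uses most of its capacity as a buffer that smooths the load. The buffer shortens the effective purchasing window by a factor between $1$ and $N^{B/C}$. A small second storage buys in bulk and lengthens the window by a factor of about $C/B$. In case (P), the worst shortening dominates the bill, and the two effects balance at $N^{B/C}\approx C/B$. In case (G), the geometric mean of the shortening matters, and they balance at $N^{B/(2C)}\approx C/B$.

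\head{Remark} For these distributions, the demand forecast is worth more than the price forecast. By Lemma 2 in the Appendix, and because $\theta_r$ decreases to the lowest possible price, there is an integer $k$, depending only on $F$, with $\theta_{kn}\le\underline\theta_n$ for all $n\ge1$. The sequence $\theta_r$ is convex, since $\theta_r-\theta_{r+1}=\E(\theta_r-p)^+$ decreases. Hence
\begin{equation}
\theta_{n_1+\dots+n_k}\le\frac1k\sum\nolimits_{i}\theta_{kn_i}\le\frac1k\sum\nolimits_{i}\underline\theta_{n_i}.
\end{equation}
The left side is the cost of a layer for ETA with capacity $kB$. So that capacity replaces perfect knowledge of the prices for all $N$. No constant factor replaces knowledge of the demand.

\section{Numerical Studies}
We illustrate the results by direct evaluation of the formulas. No market data are used.

\subsection{Evaluate the Required Capacity}
Table \ref{tab} lists $K$ for hourly slots. Consider a load that drains the benchmark storage within a day and may be arbitrarily bursty. Without a forecast, the consumer needs five times the capacity. A seven-hour forecast reduces the factor to two, but removing the last copy takes a forecast of $23$ hours. Regularity of the load helps as well: for $L=0$, the factor is $1+\lceil\log_2\frac{N+1}{M+1}\rceil$.

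\begin{table}[h]
\centering
\caption{The capacity factor $K$}
\label{tab}
\begin{tabular}{cc|ccccc}
$M$ & $N$ & $L=0$ & $L=1$ & $L=3$ & $L=7$ & $L=23$\\ \hline
1 & 6 & 3 & 2 & 2 & 1 & 1\\
1 & 24 & 5 & 4 & 3 & 2 & 1\\
1 & 168 & 8 & 7 & 6 & 5 & 3\\
6 & 24 & 3 & 3 & 3 & 2 & 1\\
12 & 24 & 2 & 2 & 2 & 2 & 1
\end{tabular}
\end{table}

\subsection{Evaluate CTA for Pulse Loads}
Let prices be uniform on $[0,1]$, with $M=1$, $N=3$ and $L=0$. Then $K=2$, $\theta_1=0.375$, $\theta_2\approx0.305$ and $\theta_3\approx0.258$. If all gaps equal $1$, CTA pays $\theta_3+(1-\theta_2)(\theta_1-\theta_2)\approx0.307$ per unit, against $\theta_1$ for ETA. If all gaps equal $2$, no deadline is shortened and CTA pays $\theta_3$, against $\theta_2$. If all gaps equal $3$, both pay $\theta_3$.

\section{Conclusion}
We have determined how much storage replaces a demand forecast in the i.i.d. price model. The distribution-free answer is an exact logarithmic formula, attained by a threshold policy. For power-law floors and Gaussian mixtures, the answer is smaller by a factor of order $\ln\ln N$, and we have found its leading constant.

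Several questions remain. Theorem 3 is asymptotic, and does not give the capacity for a particular GMM at moderate $N$. Our proofs also rely on identically distributed prices and unlimited charging power. We do not know the exchange rate for periodic prices or under a power limit.

\section*{Appendix}
Throughout, $X=\ln N$ and $0<\epsilon<1$ is fixed. In case (P) we assume $p_0=0$, since adding a constant to all prices changes the cost differences by a bounded amount. In case (G) we set $\gamma=1/2$, and we use repeatedly that
\begin{equation}
Q(x+y)=Q(x)-(1+o(1))\,y\,a(x)\quad\text{for }y=O(\ln x).
\label{lin}
\end{equation}

\subsection{Tail Estimates}
Let $\alpha=1+\gamma$, and let $Z\ge1$ satisfy $\Pr(Z>z)=z^{-\alpha}$. For $q,t>0$, define
\begin{equation}
\begin{gathered}
m(q)=\E[p\mid F(p)\le q],\qquad \psi(t)=\E\,m(\alpha Z/t),\\
\Gamma(v)=\E(v-p)^+ .
\end{gathered}
\end{equation}
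The function $m$ is non-decreasing and equals $\E p$ for $q\ge1$. As $t\to\infty$, $\psi(t)$ decreases to the essential infimum of the price.

\head{Lemma 2} There is a constant $c$ such that, for all large $x$ and $n$,
\begin{gather}
\Gamma(Q(x))\le c\,e^{-x}a(x),\qquad \psi(e^x)\le Q(x-c),\label{t1}\\
Q(\ln n+c)\le\underline\theta_n\le\theta_n\le Q(\ln n-c).\label{t2}
\end{gather}

\head{Proof} We first show that $\theta_n\le\psi(n)$. Consider $n+1$ slots. When $j$ of them are left, accept the price if $F(p)\le q_j=1-(1-1/j)^\alpha$, and note that $q_j\le\alpha/j$. The value $j^*$ at acceptance satisfies $\Pr(j^*\le j)=(j/(n+1))^\alpha$. So $q_{j^*}$ is stochastically at most $\alpha Z/n$, and the cost $\E\,m(q_{j^*})$ is at most $\psi(n)$. It remains to prove (\ref{t1}) and the first inequality in (\ref{t2}).

In case (P), $\Gamma(Q(x))\le e^{-x}Q(x)$. We have $m(q)=O(q^\gamma)$ uniformly in $q>0$, and $\E Z^\gamma<\infty$, so $\psi(e^x)=O(a(x))$. Also,
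\[
\underline\theta_n\ge\Big(1-\frac1{2n}\Big)^{n+1}Q(\ln2n)\ge\frac14\,Q(\ln2n).
\]
A large constant shift of the argument changes $Q$ by a large factor, so the claims follow.

In case (G), chaining steps of length at most one gives an $x_0$ such that $a(y)\le2e^{|y-x|/2}a(x)$ for all $x,y\ge x_0$. Hence
\[
\Gamma(Q(x))=\int_x^\infty e^{-y}a(y)\,dy\le4e^{-x}a(x).
\]
Taking $v=Q(\ln n)$ in $\underline\theta_n\ge v-(n+1)\Gamma(v)$ yields $\underline\theta_n\ge Q(\ln n)-8a(\ln n)$.

For $0\le w\le x-x_0$,
\[
m(e^{w-x})\le Q(x-w)\le Q(x)+4e^{w/2}a(x).
\]
For larger $w$, the same bound holds with a larger constant. Indeed, $m\le Q(x_0)+|\E p-Q(x_0)|$ and $a(x_0)\le2e^{w/2}a(x)$. Putting $e^w=\alpha Z$ and taking expectations gives $\psi(e^x)\le Q(x)+O(a(x))$. The claims now follow from (\ref{lin}).\done

\subsection{Proof for Theorem 3: Upper Bound}
We first describe the bulk-buying storage, which we call the \emph{pool}.

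\head{Lemma 3} There is a controller with capacity $P$ and horizon $0$ that serves any load $\delta(t)$ at an expected cost of at most $\delta(t)\,\psi(P/\delta(t))$ in slot $t$.

\head{Proof} We keep the charge $S$ distributed as $\Pr(S\le z)=(z/P)^\alpha$, starting from this law. If $\delta=\delta(t)=0$, buy nothing. Otherwise, define the decreasing function
\begin{equation}
q(z)=1-\Big(\frac{z}{\min\{z+\delta,P\}}\Big)^\alpha,\qquad0\le z\le P,
\end{equation}
and put $q(z)=1$ for $-\delta<z<0$. Let $Y\in[0,P]$ solve $q(Y)=F(p(t))$, and move the charge to $S'=\max\{S-\delta,Y\}$. Then
\[
\Pr(S'\le z)=\Pr(S\le z+\delta)\,(1-q(z))=(z/P)^\alpha .
\]
So the law is preserved, and the expected purchase is $\delta$.

Level $z\in(-\delta,P)$ is bought when $S\le z+\delta$ and $F(p(t))\le q(z)$. Hence $\nu(dz)=\delta^{-1}\Pr(S\le z+\delta)\,q(z)\,dz$ is a probability measure, and the expected cost is $\delta\int m(q(z))\,\nu(dz)$. Since $q(z)\le\alpha\delta/(z+\delta)$,
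\[
\nu\{q>u\}\le\int_0^{\alpha\delta/u}\Big(\frac yP\Big)^\alpha\frac\alpha y\,dy=\Big(\frac{\alpha\delta}{Pu}\Big)^\alpha .
\]
Under $\nu$, the variable $q$ is thus stochastically at most $\alpha\delta Z/P$. The bound follows because $m$ is non-decreasing.\done

By Lemma 1, it suffices to serve pulse loads. Set
\begin{equation}
\begin{gathered}
h=\ln X-2\ln\ln X,\qquad\kappa=(\beta-\epsilon)h,\\
\lambda(x)=x/\kappa+\min\{x,\sqrt X\}\quad(x\ge0).
\end{gathered}
\end{equation}
We split the storage into a pool of capacity $P=4e^h$ and a buffer. The charge of the buffer is $\sigma+1$, where $\sigma\in[-1,\lambda(X)]$ starts at $0$. In the $k$-th slot after the previous pulse (or after time $0$), raise $\sigma$ to $\lambda(\ln k)$ if it is lower, drawing the energy from the pool. Then lower $\sigma$ by one if the slot has a pulse. This is feasible because $0\le\lambda(\ln k)\le\lambda(X)$. The total capacity is
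\begin{equation}
4e^h+1+\lambda(X)=(1+o(1))\frac{X}{(\beta-\epsilon)\ln X}.
\label{cap}
\end{equation}

For large $N$ the slope of $\lambda$ is at most $2$, so the draw in slot $k$ is at most $4/k$. The draws do not depend on the prices. By Lemma 3, they cost at most $\psi(ke^h)$ per unit. Let $\xi$ be the inverse of $\lambda$, extended by zero to negative arguments. A level $s$ filled in slot $k$ satisfies $\xi(s)\le\ln k$. Its unit cost is therefore at most $v(s)=\psi(e^{h+\xi(s)})$, which is non-increasing in $s$.

The integral of $v$ over the upward moves of $\sigma$ equals its integral over the downward moves, up to a bounded term. At the end of a gap $n=e^x$, the level drops by one from at least $\lambda(x)$. So we may charge this gap with
\begin{equation}
I(x)=\int_0^1v(\lambda(x)-u)\,du .
\end{equation}
We show that $I(x)\le\underline\theta_n$ for all $1\le n\le N$, once $N$ is large.

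Suppose $x\le\sqrt X$. The slope of $\lambda$ is at least $1$ on $[0,x]$, so $I(x)\le\psi(e^{x+h-1})$. For $n$ above a fixed $n_0$, Lemma 2 bounds this by $Q(x+h-1-c)\le Q(x+c)\le\underline\theta_n$. For $n\le n_0$, the bound holds because $\psi(e^{h-1})$ tends to the essential infimum of the price, which is below $\underline\theta_{n_0}$.

Suppose $x>\sqrt X$, so that $h=O(\ln x)$. The slope of $\lambda$ is at least $1/\kappa$, so (\ref{t1}) gives
\begin{equation}
I(x)\le\int_0^1Q(x+h-c-\kappa u)\,du .
\end{equation}
In case (P), the argument of $Q$ is at least $x+\epsilon h-c\ge x+c$. In case (G), by (\ref{lin}), the integral equals $Q(x)-(\epsilon/2+o(1))\,h\,a(x)$. In both cases $I(x)\le Q(x+c)\le\underline\theta_n$.

Thus capacity (\ref{cap}) matches the offline optimum, and hence ETA. Letting $\epsilon\to0$ gives the upper bound.\done

\subsection{Proof for Theorem 3: Lower Bound}
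We now set
\begin{equation}
h=\ln X+\ln\ln X,\quad\kappa=(\beta+\epsilon)h,\quad\xi(s)=\sqrt X+\kappa s .
\end{equation}
Fix any controller with horizon $0$ and capacity $C\le(X-\sqrt X)/\kappa$, so that $\xi(C)\le X$. We show that it does not match ETA when $N$ is large.

\textit{Load.} We build a pulse load in rounds, beginning in slot $1$. The first slot of each round has a pulse. Let $s_0$ be the expected charge before the round, minus one. Let $s_k$ be the expected charge after the $k$-th slot of the round, if no further pulse has arrived. Then $-1\le s_0\le s_1\le\dots\le C$ and $s_1\ge0$.

End the round after slot $n$, where $n$ is the first $k\ge1$ with $\xi(s_k)\le\ln k$. Then $n\le N$. The controller has horizon $0$, so the pulse that starts the next round does not affect $s_1,\dots,s_n$. Only expectations are used, so the load is deterministic. Write $x'=\xi(s_0)$ and $x=\xi(s_n)$. We have $\sqrt X\le x\le\ln n$ and
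\begin{equation}
\max\{x',\ln j\}\le\xi(s_j)\le x,\qquad0\le j<n .
\label{stop}
\end{equation}

\textit{Cost of a round.} Let $V(s)=Q(\xi(s)+h)$, which is non-increasing. Each purchase satisfies $g\le C+1$, so $pg\ge vg-(C+1)(v-p)^+$ for every $v$. Take $v=V(s_{k-1})$ in slot $k$, where the expected purchase is $s_k-s_{k-1}$. The round costs at least
\begin{equation}
\int_{s_0}^{s_n}V(s)\,ds-(C+1)\sum_{j=0}^{n-1}\Gamma(V(s_j)).
\end{equation}
The function $\Gamma(Q(\cdot))$ is non-increasing, and $x'\ge\sqrt X-\kappa$ is large. By (\ref{stop}), comparison with an integral, and (\ref{t1}), the sum is at most
\begin{equation}
\begin{aligned}
&(1+e^{x'})\,\Gamma(Q(x'+h))+\int_{x'}^xe^y\,\Gamma(Q(y+h))\,dy\\
&\quad\le c\,e^{-h}\Big(2a(x'+h)+\int_{x'}^xa(y+h)\,dy\Big).
\end{aligned}
\end{equation}
Put $\eta=c(C+1)e^{-h}$. Then $\eta=O(1/\ln^2X)$, so $\eta\kappa\to0$. With $\tilde Q=Q-\eta\kappa a$, the round costs at least
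\begin{equation}
\int_{s_0}^{s_n}\tilde Q(\xi(s)+h)\,ds-2\eta\,a(\xi(s_0)+h).
\end{equation}

\textit{Comparison.} The next round starts from $s_n-1$. Sum over the rounds, and assign each term $2\eta\,a(\cdot)$ to the preceding round. Up to one bounded term in total, each round then contributes at least
\begin{equation}
I'(x)=\int_0^1\tilde Q(x+h-\kappa u)\,du-2\eta\,a(x+h-\kappa).
\end{equation}
For the same gap, ETA pays $\theta_n\le Q(x-c)$ by (\ref{t2}).

In case (G), (\ref{lin}) gives
\[
I'(x)=Q(x)+(\epsilon/2+o(1))\,h\,a(x),
\]
whereas $Q(x-c)=Q(x)+O(a(x))$.

In case (P), $Q\ge c_1a$ at large arguments for some $c_1>0$. So
\[
I'(x)\ge\Big(\frac{c_1-o(1)}{\gamma\kappa}-2\eta\Big)a(x+h-\kappa)\ge\frac{c_1e^{\gamma\epsilon h}}{2\gamma\kappa}\,a(x),
\]
whereas $Q(x-c)=O(a(x))$.

In both cases, $I'(x)-\theta_n\ge a(x)$ for large $N$, uniformly in $x\in[\sqrt X,X]$. For fixed $N$, the function $a$ has a positive minimum on this interval, and rounds last at most $N$ slots. So $\cost(T)-\ETA(T)$ grows linearly in $T$, and the controller does not match ETA. Hence $C_F(N)\ge(X-\sqrt X)/\kappa$. Letting $\epsilon\to0$ completes the proof.\done

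\end{document}
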